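\documentclass{article}
\usepackage[margin=1.5in]{geometry}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Convergence Proof For Q-Learning With Replay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replaying stored transitions with a deliberate bias changes the values that Q-learning learns. The main theorem of \citet{ss} states that these values converge almost surely whenever the replay probabilities converge. Its proof rests on a general theorem on stochastic iterative algorithms. Here, we give a proof of about one page, whose only outside ingredient is the convergence of $L^2$-bounded martingales. The upper and lower limits of the iterates satisfy opposite Bellman inequalities, and discounting forces them to be equal. For the sampling law that Szlak and Shamir analyze, this gives their whole theorem, and convergence needs no exploration assumption. Their pseudocode follows a different law, and we show that the theorem is false if read literally for that pseudocode. The same argument proves a corrected version for it. We also correct their criterion for when replay leads to a safer action.
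\end{abstract}

\section{Introduction}
A reinforcement learner that uses experience replay \citep{lin,mnih} updates its estimates both from new transitions and from transitions kept in memory. If bad outcomes are replayed more often than they occur, risky actions look worse than they are, and the learner may come to avoid them. \citet{ss} proposed this as a route to safe policies. Their approach is founded on a convergence theorem (their Theorem 1): under the usual conditions on step sizes and exploration, if the replay probability functions $w_t$ converge, then so do the Q-values.

Their proof shows that certain time-dependent Bellman mappings are contractions and converge, treats the distance to the limiting mapping as a second noise term, and estimates the moments of the sampling noise. Convergence itself is then imported from \citet{bt}.

Here, we prove convergence directly. Let $U$ and $L$ be the coordinatewise upper and lower limits of the Q-values, and let $H$ be the limiting Bellman mapping. A Q-value is a running average of its targets, and the targets are monotone in the Q-values. This gives
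\[
U\le HU,\qquad L\ge HL,\qquad\text{and hence}\qquad \|U-L\|\le\gamma\|U-L\|,
\]
where $\gamma<1$ is the discount factor. Thus $U=L$, and this common value is a fixed point of $H$.

One qualification is needed. The analysis of \citet{ss} concerns a particular law for the outcome of each update, given by their equations (1)--(4). Theorem~\ref{thm:main} below proves their result in full for that law. However, their derivation of the law from their pseudocode omits a factor, and for the pseudocode the statement is false. We give a counterexample, and prove convergence of the pseudocode under one further condition in Theorem~\ref{thm:code}. Finally, we turn to their safety criterion (their Theorem 2), which also needs a correction. The proof of the main theorem is contained in Appendices~\ref{app:scalar}--\ref{app:main} and is independent of these corrections.

\section{Previous work}
\paragraph{Experience replay}\mbox{ }\\
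Non-uniform replay is usually meant to speed up learning \citep{schaul}. For uniform replay in the tabular setting, \citet{ssb} prove convergence to the optimal Q-values, with a rate. Our framework, in which replay is meant to move the limit, is that of \citet{ss}. Iterations of a convergent sequence of monotone mappings are also studied by \citet{baldan}, with model-based learning in mind.

\paragraph{Convergence of Q-learning}\mbox{ }\\
\citet{wd} identify the iterates with the optimal values of an auxiliary MDP. The elementary account of \citet{ra} constructs this MDP, invokes the Robbins--Monro theorem, and iterates an error estimate over successive time windows. \citet{tsitsiklis} and \citet{bt} trap the iterates in shrinking boxes around the fixed point, by an induction that remains in use \citep{cb}. \citet{jjs} use a rescaling argument, and \citet{singh} extend their result to allow a vanishing bias. Quoting the last result would shorten the proof of \citet{ss}, but would leave the work inside the citation. See \citet{survey} for a recent survey.

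The closest works to ours are those of \citet{sl} and \citet{ky}. Both evaluate the noise at a single table, namely the fixed point. So does \citet{wainwright}, who also exploits monotonicity. Kara and Y\"uksel show that with step sizes $1/n$ it is enough for the empirical averages of the data to converge. Our Lemma~\ref{lem:path} is a version of their Theorem 2.1 for general step sizes and bounded rewards. Their proof splits the error into three processes and then passes through a sequence of shrinking bounds.

We also borrow two classical devices. Comparing the upper and lower limits of a monotone scheme is the method of \citet{bs} for partial differential equations; lower limits of Q-values appear as well in \citet{hahn}. Absorbing the tail of a convergent noise series into the iterate is standard in stochastic approximation \citep{kushner}. Our contribution is to combine them by evaluating the noise at $U$ and $L$. This removes the auxiliary MDP, the induction over shrinking bounds, and the need to know a fixed point in advance.

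\section{Setting and algorithm}
\subsection{Setting}
We consider an MDP with finite sets $S$ of states and $A$ of actions, and discount factor $\gamma\in(0,1)$. We write $i=(s,a)$ for a \emph{pair} and $y=(s',r)$ for an \emph{outcome}, consisting of a next state and a reward with $|r|\le\rho$. A \emph{kernel} $P(y|i)$ assigns a distribution of outcomes to each pair, and $q$ is the kernel of the MDP. Like \citet{ss}, we write finite sums over rewards. The convergence proofs apply unchanged to arbitrary bounded rewards, with integrals in place of sums and weak convergence of the replay distributions.

A \emph{table} is a function $Q:S\times A\to\mathbb R$, and $\|\cdot\|$ is the maximum norm. Define the target and the Bellman mapping by
\[
T_Q(s',r)=r+\gamma\max_{b}Q(s',b),\qquad H_PQ(i)=\sum_yP(y|i)\,T_Q(y).
\]
For every constant $c$, these definitions give
\begin{equation}\label{eq:mono}
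Q\le Q'+c\quad\Longrightarrow\quad T_Q\le T_{Q'}+\gamma c\quad\text{and}\quad H_PQ\le H_PQ'+\gamma c.
\end{equation}

\subsection{Q-Learning with convergent replay}
Starting from any table $Q_1$, iteration $t$ selects a pair $i_t$, obtains an outcome $y_t$, and sets
\begin{equation}\label{eq:update}
Q_{t+1}(i)=(1-\alpha_t(i))\,Q_t(i)+\alpha_t(i)\,T_{Q_t}(y_t),
\end{equation}
where $\alpha_t(i)\ge0$, and $\alpha_t(i)=0$ for $i\ne i_t$. We call a pair \emph{active} in a given run if $\sum_t\alpha_t(i)=\infty$.

Replay is governed by a parameter $v\in[0,1)$ and by probability functions $w_t(i,y)$ on the stored transitions, which may depend on the past in any way. During a finite initial exploration period we put $w_t=0$. Write $w(i)=\sum_yw(i,y)$ and
\[
P^w(y|i)=\frac{(1-v)\,q(y|i)+v\,w(i,y)}{1-v+v\,w(i)}.
\]
Then $H_t:=H_{P^{w_t}}$ is exactly the mapping $H_t$ of \citet{ss}. Let $\mathcal F_t$ be the history just before $y_t$ is drawn, including $w_t$, $i_t$ and $\alpha_t$. The sampling law on which their proof is based is
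\begin{equation}\label{eq:law}
\Pr(y_t=y\mid\mathcal F_t)=P^{w_t}(y|i_t).
\end{equation}
To implement it, select $i_t$ by any rule. With probability $vw_t(i_t)/(1-v+vw_t(i_t))$, replay an outcome of that pair, drawn in proportion to $w_t(i_t,\cdot)$. Otherwise use a new outcome from the MDP. The case $v=0$ is ordinary Q-learning.

\subsection{Convergence of Q-Learning with convergent replay}
We use two deterministic lemmas. The first says that averaging cannot enlarge the limiting range of a sequence, even in the presence of summable noise.

\begin{lemma}\label{lem:scalar}
Let $a_t\ge0$, $a_t\to0$ and $\sum_ta_t=\infty$. Suppose that
\[
z_{t+1}=(1-a_t)z_t+a_t(x_t+e_t)
\]
and that $\sum_ta_te_t$ converges. Then $\limsup z_t\le\limsup x_t$ and $\liminf z_t\ge\liminf x_t$.
\end{lemma}

The proof, in Appendix~\ref{app:scalar}, removes the noise by adding the tail of the series to $z_t$.

The \emph{running average} of a real sequence $x_t$ at a pair $i$ is defined by $m_1=0$ and $m_{t+1}=(1-\alpha_t(i))m_t+\alpha_t(i)x_t$. It is linear in the sequence. If $m_t\to c$, we say that $x_t$ \emph{averages to $c$ at $i$}. The second lemma shows that it suffices to average the targets of tables that do not change with time.

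\begin{lemma}\label{lem:path}
Let $Q_t$ obey \eqref{eq:update} for any sequence of pairs and outcomes, with step sizes tending to zero. Let $P$ be a kernel such that $T_Q(y_t)$ averages to $H_PQ(i)$ at $i$, for every table $Q$ and every active pair $i$. Then $Q_t$ converges to a table $Q^*$, and $Q^*(i)=H_PQ^*(i)$ at every active pair. If all pairs are active, $Q^*$ is the unique fixed point of $H_P$.
\end{lemma}

This is the comparison of $U$ and $L$ described in the introduction, and it is proved in Appendix~\ref{app:path}. We can now state the main theorem.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:update} and \eqref{eq:law}. Suppose that, almost surely, $w_t\to w^\infty$ and $\sum_t\alpha_t(i)^2<\infty$ for all $i$. Put $H=H_{P^{w^\infty}}$. Then, almost surely, $Q_t$ converges to a table $Q^*$ satisfying $Q^*(i)=HQ^*(i)$ at every active pair. If $\sum_t\alpha_t(i)=\infty$ for all $i$, then $Q^*$ is the unique fixed point of $H$.
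\end{theorem}

The one delicate point is that $U$ and $L$ depend on the future, so the noise evaluated at them need not be a martingale difference. But all the functions $T_Q$ lie in a space of dimension at most $|S|+1$. Finitely many martingales therefore control every table at once. The proof is in Appendix~\ref{app:main}.

\citet{ss} also assume that the step sizes have infinite sum and that the policy is greedy in the limit with infinite exploration (GLIE). Neither is needed for convergence, and the first suffices to identify the limit. Note that $w^\infty$ is allowed to depend on the run.

\subsection{Convergence of the interleaved algorithm}
The pseudocode of \citet{ss}, summarized in Algorithm~\ref{alg}, decides whether to replay \emph{before} it selects a pair.

\begin{algorithm}[h]
\caption{Interleaved replay: one iteration after the initial exploration}\label{alg}
\begin{algorithmic}
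\STATE Toss an independent coin $X_t\in\{0,1\}$ with $\Pr(X_t=1)=v$.
\STATE If $X_t=1$, draw $(i_t,y_t)$ from $w_t$.
\STATE If $X_t=0$, act in the current state, and store the transition $(i_t,y_t)$.
\STATE Apply \eqref{eq:update}, and compute $w_{t+1}$ from the history.
\end{algorithmic}
\end{algorithm}

Let $\mu_t(i)$ be the probability that $i_t=i$, given the past and $X_t=0$. By Bayes' rule, the law of $y_t$ given the past and $i_t=i$ is
\begin{equation}\label{eq:true}
\frac{(1-v)\,\mu_t(i)\,q(y|i)+v\,w_t(i,y)}{(1-v)\,\mu_t(i)+v\,w_t(i)}.
\end{equation}
The proof of their Theorem 1 arrives at \eqref{eq:law} by replacing this probability, written there as $\Pr(s_t,a_t|X_t=0)$, with $\sum_yq(y|i)=1$. With the factor restored, the share of replay among the updates of a pair can oscillate although $w_t$ converges. Section~\ref{sec:examples} shows that the Q-values can then oscillate too. If these shares settle, convergence is recovered.

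\begin{theorem}\label{thm:code}
Run Algorithm~\ref{alg} with step sizes determined by the past, $X_t$ and $i_t$. Suppose that, almost surely, $w_t\to w^\infty$, $\sum_t\alpha_t(i)^2<\infty$ for all $i$, and $X_t$ averages to some $\lambda(i)$ at each active pair $i$, with $\lambda(i)=0$ if $w^\infty(i)=0$. Then the conclusions of Theorem~\ref{thm:main} hold with $H=H_P$, where at active pairs
\[
P(y|i)=(1-\lambda(i))\,q(y|i)+\lambda(i)\,\frac{w^\infty(i,y)}{w^\infty(i)},
\]
the last term being omitted if $w^\infty(i)=0$.

In particular, let the $n$th update of each pair use step size $1/n$. Suppose that, almost surely, $w_t\to w^\infty$ and for each $i$ the fraction of MDP iterations that use $i$ tends to some $\mu(i)$ with $(1-v)\mu(i)+vw^\infty(i)>0$. Then all pairs are active, and $P$ is given by \eqref{eq:true} with $\mu,w^\infty$ in place of $\mu_t,w_t$.
\end{theorem}

The proof, in Appendix~\ref{app:code}, is another application of Lemma~\ref{lem:path}.

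\section{Replay for safety}
We next ask when the limit in Theorem~\ref{thm:main} prefers a different action from the one preferred without replay. Write $w=w^\infty$, and let $Q^0$ and $Q^*$ be the fixed points of $H_q$ and $H_{P^w}$.

Fix a risky pair $i=(s,a)$ at which the lowest reward $r_{\min}$ is possible. Let $w^\circ$ be the replay function that always selects $i$, with an outcome chosen uniformly among its possible outcomes $(s',r_{\min})$. Assumption 1 of \citet{ss} implies that $\eta:=\|w-w^\circ\|_1$ tends to zero as the share of $i$ in the total reward variance tends to one. Put $H^\circ=H_{P^{w^\circ}}$, and for an action $b\neq a$ put
\[
g=Q^0(s,a)-Q^0(s,b),\qquad D=Q^0(i)-H^\circ Q^*(i),\qquad \kappa=\frac{2v\rho\eta}{(1-v)(1-\gamma)}.
\]
Since $Q^0=H_qQ^0$ and $P^{w^\circ}(\cdot|i)=(1-v)q(\cdot|i)+vw^\circ(i,\cdot)$, expanding $D$ gives the three-term bound in their Theorem 2. That theorem thus says that for small $\eta$, an optimal action $a$ is overtaken by $b$ whenever $g<D$. This overlooks that replay can also lower the value of $b$, when $b$ can lead back to $s$. The following version accounts for this effect.

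\begin{theorem}\label{thm:safe}
Let $g\ge0$. Then $Q^*(s,a)<Q^*(s,b)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $g+2\kappa<(1-\gamma)D$.
\item[(b)] The MDP cannot return to $s$ after $b$ is taken in $s$, and $g+2\kappa/(1-\gamma)<D$.
\end{enumerate}
\end{theorem}

As $\eta\to0$, case (b) recovers the original criterion when there is no return. Case (a) applies to every MDP, and the next section shows that its factor $1-\gamma$ is sharp. The proof is in Appendix~\ref{app:safe}.

\section{Counterexamples}\label{sec:examples}
We use two environments, each with a single state and two actions $a$ and $b$.

\paragraph{The interleaved algorithm need not converge}
Action $a$ pays $2$, and action $b$ pays $0$ or $1$ with equal probability. Run Algorithm~\ref{alg} with $\gamma=1/4$, $v=1/2$, $Q_1=0$, and step size $1/n$ at the $n$th update of each action. The first iteration explores $a$. For $t\ge2$, put $\epsilon_t=t^{-1/2}$, and let $\sigma_t=n\bmod2$ when $n!<t\le(n+1)!$. An MDP iteration chooses $b$ with probability $\epsilon_t$. Once the transition ``$b$ paid $0$'' has been stored, $w_t$ gives it probability $\sigma_t\epsilon_t$. All remaining replay probability goes to ``$a$ paid $2$''.

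We use L\'evy's extension of the Borel--Cantelli lemmas \citep[Section 12.15]{williams}. It states that if the conditional probabilities $p_t$ of a sequence of events, each given the past, have infinite sum, then the number that occur by time $t$ is almost surely asymptotic to $\sum_{k\le t}p_k$. In particular, both outcomes of $b$ are seen in the MDP infinitely often, and so is $a$.

All hypotheses of Theorem 1 of \citet{ss} hold. The functions $w_t$ converge to a point mass, and the step sizes of each action have infinite sum and finite sum of squares. All values stay in $[0,8/3]$, so $Q_t(a)\ge2>5/3\ge Q_t(b)$ for $t\ge2$. Hence $a$ is the greedy action and the policy is GLIE.

Let $N_t$ count the updates of $b$ up to time $t$, and let $K_t$ count those with reward $1$. The corresponding conditional probabilities are eventually $(1+\sigma_t)\epsilon_t/2$ and $\epsilon_t/4$. So, almost surely,
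\[
\frac{K_t}{N_t}\sim\frac{\sum_{k=2}^t\epsilon_k}{2\sum_{k=2}^t(1+\sigma_k)\epsilon_k}.
\]
Since $\sum_{k=2}^t\epsilon_k\sim2\sqrt t$, the last block dominates both sums at $t=(n+1)!$. The ratio therefore tends to $1/2$ along even $n$ and to $1/4$ along odd $n$. Now $Q_{t+1}(b)-K_t/N_t$ is the arithmetic mean of $\gamma Q_k(a)$ over the times $k\le t$ at which $b$ was updated. If $Q_t$ converged, this mean would converge, and so would $K_t/N_t$. Thus $Q_t$ almost surely fails to converge.

\paragraph{The condition $g<D$ need not change the policy}
Now rewards are $0$ or $1$. Action $a$ pays $1$ with probability $1/2$, and $b$ pays $1$ with a small probability $\delta$. Give the transitions $(a,0),(a,1),(b,0),(b,1)$ the replay probabilities $1-5\delta,\,2\delta,\,2\delta,\,\delta$. These favor higher variance and lower reward. As $\delta\to0$, the variance share of $a$ tends to one and $w\to w^\circ$, as Assumption 1 of \citet{ss} requires.

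Under $P^w$, the mean rewards of $a$ and $b$ tend to $(1-v)/2$ and $0$. Hence
\[
g\to\frac12,\qquad D\to\frac{v}{2(1-\gamma)},\qquad Q^*(a)-Q^*(b)\to\frac{1-v}{2}>0.
\]
If $v>1-\gamma$, then $g<D$ for all small $\delta$, and yet $a$ remains optimal. Moreover $g/D\to(1-\gamma)/v$. Taking $v$ close to one shows that no larger function of $\gamma$ can replace $1-\gamma$ in Theorem~\ref{thm:safe}(a).

\section{Conclusions}
We have shown that convergence of Q-learning with convergent replay follows from a scalar averaging lemma and one comparison between upper and lower limits. Probability is used only to identify the averages of the data. The argument also shows what a replay scheme has to control in order to shape the learned policy: the mixture of new and replayed outcomes at each pair. When replay is interleaved with acting, this mixture depends on how often the pair is visited, as well as on the replay probabilities.

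\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}
\begin{proof}
Let $\tau_t=\sum_{k\ge t}a_ke_k$, which tends to zero. Take any $c>\limsup x_t$ and put $u_t=z_t+\tau_t-c$. For all $t$ from some $t_0$ on, we have $a_t\le1$ and
\[
u_{t+1}=(1-a_t)u_t+a_t(x_t+\tau_t-c)\le(1-a_t)u_t.
\]
Since $\sum_ta_t=\infty$, we have $\prod_{t\ge t_0}(1-a_t)=0$. Thus $\limsup u_t\le0$, that is, $\limsup z_t\le c$. Changing signs gives the second inequality.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:path}}\label{app:path}
\begin{proof}
From some $t_0$ on, all step sizes are at most $1$. Let $B=\max\{\|Q_{t_0}\|,\rho/(1-\gamma)\}$. Since $\|Q\|\le B$ implies $|T_Q|\le B$, we have $\|Q_t\|\le B$ for $t\ge t_0$. So the tables $U=\limsup Q_t$ and $L=\liminf Q_t$ are finite. Put $d=\|U-L\|$.

Let $i$ be active, and let $m_t$ be the running average of $T_U(y_t)$ at $i$, so that $m_t\to H_PU(i)$. The difference $z_t=Q_t(i)-m_t$ obeys the recursion of Lemma~\ref{lem:scalar} with
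\[
a_t=\alpha_t(i),\qquad x_t=T_{Q_t}(y_t)-T_U(y_t),\qquad e_t=0.
\]
There are finitely many pairs, so for each $\epsilon>0$ we eventually have $Q_t\le U+\epsilon$. By \eqref{eq:mono}, $\limsup x_t\le0$, and hence $\limsup z_t\le0$. This and the symmetric argument for $L$ give
\begin{equation}\label{eq:sandwich}
H_PL(i)\le L(i)\le U(i)\le H_PU(i)\le H_PL(i)+\gamma d,
\end{equation}
where the last inequality is \eqref{eq:mono} again.

If $i$ is not active, the increments of $Q_t(i)$ are eventually bounded by the summable sequence $2B\alpha_t(i)$, so $U(i)=L(i)$. Together with \eqref{eq:sandwich}, this gives $d\le\gamma d$, and so $d=0$. Thus $Q_t$ converges, and \eqref{eq:sandwich} becomes the Bellman equation at each active pair. Finally, by \eqref{eq:mono}, any two fixed points satisfy $\|Q-Q'\|\le\gamma\|Q-Q'\|$ and therefore coincide.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
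\begin{proof}
Let $f$ be one of the $|S|+1$ functions $f(s',r)=r$ and $f(s',r)=\mathbf 1\{s'=s\}$, $s\in S$. The variables $\xi_t=f(y_t)-\mathbb E[f(y_t)\mid\mathcal F_t]$ are uniformly bounded martingale differences. For each pair $i$ and integer $n$, the partial sums of
\[
\sum_t\alpha_t(i)\,\xi_t\,\mathbf 1\Big\{\sum_{k\le t}\alpha_k(i)^2\le n\Big\}
\]
form an $L^2$-bounded martingale, and such a martingale converges almost surely \citep[Section 12.1]{williams}. In almost every run, all the indicators equal $1$ once $n$ is large enough. So $\sum_t\alpha_t(i)\xi_t$ converges almost surely.

Fix a run in which the hypotheses hold and these finitely many series converge. Every $T_Q$ is a linear combination of the functions $f$, and $\alpha_t(i)=0$ unless $i_t=i$. By \eqref{eq:law}, in this run the series
\[
\sum_t\alpha_t(i)\,e_t,\qquad e_t=T_Q(y_t)-H_tQ(i),
\]
converges for every pair $i$ and every table $Q$. Also $x_t=H_tQ(i)$ tends to $HQ(i)$, because $w_t\to w^\infty$ and the denominator of $P^{w_t}$ is at least $1-v$. By Lemma~\ref{lem:scalar}, $T_Q(y_t)=x_t+e_t$ averages to $HQ(i)$ at every active pair $i$. Lemma~\ref{lem:path} completes the proof.
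\end{proof}

\subsection{Proof of Theorem~\ref{thm:code}}\label{app:code}
\begin{proof}
View a replay iteration as drawing first the pair and then the outcome, and include $X_t$ in $\mathcal F_t$, with $X_t=0$ during the initial exploration. For a pair $i$ and a table $Q$, let $h=H_qQ(i)$. Let $h_t$ be the mean of $T_Q$ under $w_t(i,\cdot)/w_t(i)$, with $h_t=h$ if $w_t(i)=0$. When $i_t=i$, the conditional mean of $T_Q(y_t)$ is
\[
x_t=h+X_t(h_t-h).
\]
The martingale argument of Appendix~\ref{app:main} shows that, almost surely, $\sum_t\alpha_t(i)(T_Q(y_t)-x_t)$ converges for all $i$ and $Q$. By Lemma~\ref{lem:scalar}, $T_Q(y_t)-x_t$ averages to $0$ at each active pair $i$. By Lemma~\ref{lem:path}, it remains to show that $x_t$ averages to $H_PQ(i)$ there.

If $w^\infty(i)>0$, then $h_t$ tends to the mean $h_\infty$ of $T_Q$ under $w^\infty(i,\cdot)/w^\infty(i)$. So $x_t=h+X_t(h_\infty-h)+o(1)$, which averages to $h+\lambda(i)(h_\infty-h)=H_PQ(i)$. If $w^\infty(i)=0$, then $X_t$ averages to $0$, and $|x_t-h|\le CX_t$ for a constant $C$. Applying Lemma~\ref{lem:scalar} to the two nonpositive sequences $\pm(x_t-h)-CX_t$ shows that $x_t$ averages to $h=H_PQ(i)$.

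With step sizes $1/n$, the running average of $X_t$ at $i$ is the fraction of replay updates among the updates of $i$. Arithmetic means of bounded martingale differences tend to zero almost surely, by the same martingale argument and Lemma~\ref{lem:scalar} with $a_t=1/t$. So the first $t$ iterations contain $vw^\infty(i)t+o(t)$ replay updates of $i$. They also contain $(1-v)t+o(t)$ MDP iterations, of which $(1-v)\mu(i)t+o(t)$ update $i$. Hence $i$ is active and
\[
\lambda(i)=\frac{vw^\infty(i)}{(1-v)\mu(i)+vw^\infty(i)},
\]
which gives the stated kernel.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:safe}}\label{app:safe}
\begin{proof}
The fixed point equation gives $\|Q^*\|\le\rho/(1-\gamma)$, and the same bound holds for $|T_{Q^*}|$ and $\|H^\circ Q^*\|$. For every pair $j$, the definitions of $P^w$ and $P^{w^\circ}$ give
\[
Q^*(j)-H^\circ Q^*(j)=\frac{v\sum_y\big(w(j,y)-w^\circ(j,y)\big)\big(T_{Q^*}(y)-H^\circ Q^*(j)\big)}{1-v+vw(j)},
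\]
which is at most $\kappa$ in absolute value. Put $\Delta=Q^0-Q^*$. Since $H^\circ$ agrees with $H_q$ at all pairs other than $i$, we obtain
\begin{equation}\label{eq:delta}
\Delta(i)\ge D-\kappa,\qquad|\Delta(j)|\le\gamma\|\Delta\|+\kappa\quad(j\ne i).
\end{equation}
The desired conclusion is equivalent to $\Delta(i)-\Delta(s,b)>g$.

In case (a), we have $(1-\gamma)\Delta(i)>g+\kappa\ge\kappa$. If $\|\Delta\|$ were attained at some $j\ne i$, then \eqref{eq:delta} would give $(1-\gamma)\|\Delta\|\le\kappa$, a contradiction. So $\|\Delta\|=\Delta(i)$, and
\[
\Delta(i)-\Delta(s,b)\ge(1-\gamma)\Delta(i)-\kappa>g.
\]

In case (b), let $J$ consist of $(s,b)$ and all pairs at states that can be reached after it. Then $i\notin J$, and transitions of the MDP never leave $J$. For $j\in J$, the second bound in \eqref{eq:delta} therefore holds with $\max_J|\Delta|$ in place of $\|\Delta\|$. Thus $\max_J|\Delta|\le\kappa/(1-\gamma)$, and
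\[
\Delta(i)-\Delta(s,b)\ge D-\kappa-\frac{\kappa}{1-\gamma}>g.\qedhere
\]
\end{proof}

\end{document}
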